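# On Learning Monotone Functions Computed by Circuits with Modular Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a prime $p$. We show that the switching lemma and the Linial–Mansour–Nisan theorem extend from $AC^0$ to every *monotone function* in $AC^0[p]$, although both fail for a single $\mathrm{MOD}_p$ gate. More generally, let $f$ be a monotone function of $n$ variables with probabilistic degree at most $\Delta$ over $\mathbb F_p$. After a uniform random restriction that leaves each variable free with probability $q$, the decision tree depth of $f$ is at least $s$ with probability at most $O(q\Delta^2\log^4 n)^s$. The dependence on $\Delta$ is optimal up to logarithmic factors. It follows that $f$ has exponentially small Fourier tails under every product distribution.

For fixed depth $d$ and any constant-bounded product distribution, we learn monotone functions computed by circuits with $\mathrm{MOD}_p$ gates from random examples only. The running time is quasipolynomial for polynomial size and inverse polynomial error. It is polynomial for size $2^{O((\log n)^{1/d})}$ and constant error.

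## 1 Introduction

A Boolean function is *monotone* if raising an input bit never lowers its value. This is a property of the function, and a circuit that computes it may use gates that are far from monotone. Servedio [22] gave a polynomial time algorithm that learns monotone functions computed by small constant-depth circuits. He observed that, by a theorem of Okol'nishnikova and of Ajtai and Gurevich [2], allowing negations inside these circuits enlarges the class being learned.

We ask what happens if the circuits may also count modulo a prime. The analysis in [22] rests on the switching lemma and on Fourier concentration, and a parity gate has neither property. *Does monotonicity of the output restore them?* We show that it does.

### 1.1 Previous Work

Håstad [15] proved that small constant-depth AND/OR circuits collapse under random restrictions. Linial et al. [17] deduced Fourier concentration and a learning algorithm, Furst et al. [13] treated product distributions, and Tal [25] obtained the tight tail bound. Rossman [21] calls a function *$\lambda$-critical* if a $q$-random restriction leaves decision tree depth at least $s$ with probability at most $(q\lambda)^s$. Gopalan et al. [14] proved a switching lemma for functions of small maximum sensitivity.

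For constant error, Servedio [22] learned two classes in polynomial time: monotone $2^{O(\sqrt{\log n})}$-term DNF, and monotone functions computed by depth $d$ circuits with $2^{O((\log n)^{1/(d+1)})}$ gates and relevant variables. Feldman [12] improved the dependence on the error for DNF. Using the bounds of [5, 25] in Servedio's analysis improves the exponent $1/(d+1)$ to $1/d$. None of these results allows modular gates.

The class $AC^0[p]$ has low-degree probabilistic polynomials [20, 23]. It is learnable under the uniform distribution in quasipolynomial time with membership queries [7], and it has pseudorandom generators with polylogarithmic seed length [9]. No quasipolynomial time algorithm is known that uses only random examples.

The monotone functions in $AC^0[p]$ go well beyond $AC^0$. For any $g\in AC^0[p]$ the function
$$\bigvee_i(x_i\wedge y_i)\ \vee\ \Big(g(x)\wedge\bigwedge_i(x_i\vee y_i)\Big)$$
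is monotone, and it equals $g(x)$ when $y$ is the complement of $x$. Cavalar and Oliveira [8] found monotone functions in $AC^0[2]$ that need superpolynomial monotone circuits. For circuits *without* modular gates they gave a monotone simulation of size $2^{n-n/\mathrm{polylog}(n)}$.

The work closest to ours concerns the coin problem and the first Fourier level of polynomials [1, 10, 16, 24]. It implies that monotone functions in $AC^0[p]$ have polylogarithmic total influence. This bounds the Fourier weight above level $c$ by $\mathrm{polylog}(n)/c$. The resulting learning algorithm is quasipolynomial for constant error $\epsilon$, but exponential in $1/\epsilon$. For constant error and $d\ge2$, combining it with the influence-based algorithm of [19] gives polynomial time up to size about $2^{(\log n)^{1/(2d-2)}}$.

### 1.2 Our Results

Our main result, Theorem 2, is that a monotone function of probabilistic degree at most $\Delta$ over $\mathbb F_p$ is $O(\Delta^2\log^4 n)$-critical. For a monotone function in $AC^0[p]$ this has three consequences.

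- Under every product distribution, its Fourier weight above level $c$ is at most $4\cdot2^{-c/\mathrm{polylog}(n)}$.
- Under every constant-bounded product distribution, it can be learned from random examples to error $1/\mathrm{poly}(n)$ in quasipolynomial time.
- It has a monotone DNF with $O(2^{n-n/\mathrm{polylog}(n)})$ terms. Thus a simulation of the kind given in [8] is possible in the presence of modular gates.

We also show that, under a constant-bounded product distribution, a monotone function computed by $M$ gates at fixed depth is $\epsilon$-close to a function of $\mathrm{poly}(M/\epsilon)$ variables. This holds even if the modular gates read all $n$ inputs. For constant error it gives polynomial time learning up to size $2^{O((\log n)^{1/d})}$, matching the bound known without modular gates.

The proof of the switching lemma has two steps. First, every highly sensitive input of a monotone function lies in the algebraic closure of the error set of an approximating polynomial. Such inputs are therefore exponentially rare. This step uses an inequality of Nie and Wang [18], which Srinivasan [24] applied to the coin problem.

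Second, we compare restrictions with two different densities of free variables. Freeing more variables can destroy a path in a canonical decision tree only by switching on an auxiliary monotone function. By the first step, this cannot happen too quickly. The comparison replaces the usual encoding argument, which needs a formula for $f$.

Section 2 gives the background, Section 3 proves the switching lemma, and Section 4 treats product distributions. Section 5 analyzes the learning algorithm, which is Servedio's with new parameters.

## 2 Preliminaries

Boolean functions take values in $\{0,1\}$, and we identify strings with subsets of $[n]$. We assume $n\ge2$, and $\log$ has base 2. The prime $p$ is fixed, and implied constants may depend on it.

Circuits have unbounded fanin AND, OR and $\mathrm{MOD}_p$ gates. A $\mathrm{MOD}_p$ gate tests whether the sum of its inputs is nonzero modulo $p$. Negations may occur anywhere. Neither negations nor inputs count toward size or depth. For $M\ge2$, let $\mathcal C_{d,M}$ be the class of monotone functions computed by such circuits of depth at most $d$ and size at most $M$.

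The sensitivity $s_f(x)$ is the number of coordinates whose flip changes $f(x)$. If $f$ is monotone and $f(x)=b$, then every sensitive coordinate has value $b$. Moreover, flipping any set of coordinates of value $b$ that contains a sensitive one changes $f$.

We write $\mathrm{DT}(f)$ for decision tree depth and $f|_\rho$ for a restriction of $f$. A *$q$-random restriction* independently leaves each variable free with probability $q$, and otherwise assigns it a uniform bit. The distribution $\mathcal U_t$ has independent coordinates of mean $t$.

### 2.1 The Learning Model

A product distribution $\mathcal D$ has means $\mu_i\in(0,1)$. Put $\beta=\max_i\max\{1/\mu_i,1/(1-\mu_i)\}$. We call $\mathcal D$ *constant-bounded* if $\beta=O(1)$.

The learner receives independent examples $(x,f(x))$ with $x\sim\mathcal D$. It knows $d,M,\epsilon,\delta$ and a bound on $\beta$, but not the means. With probability at least $1-\delta$ it must output $h$ with $\Pr_{\mathcal D}[h\ne f]\le\epsilon$. We take $0<\epsilon\le1/2$.

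### 2.2 The Discrete Fourier Transform

Let $\sigma_i=\sqrt{\mu_i(1-\mu_i)}$ and $\phi_A=\prod_{i\in A}(x_i-\mu_i)/\sigma_i$. These functions are orthonormal under $\mathcal D$. Writing $\tilde f(A)=\mathbf E_{\mathcal D}[f\phi_A]$, we have $f=\sum_A\tilde f(A)\phi_A$ and $\sum_A\tilde f(A)^2=\mathbf E_{\mathcal D}[f^2]$. For the uniform distribution we write $\hat f(A)$. Rounding a real function $g$ at $1/2$ gives a hypothesis of error at most $4\mathbf E_{\mathcal D}[(f-g)^2]$.

### 2.3 Probabilistic Polynomials

The probabilistic degree $\mathrm{pdeg}(f)$ is the least degree of a random polynomial over $\mathbb F_p$ that equals $f(x)$ with probability at least $9/10$ at each $x\in\{0,1\}^n$. It is at most $n$. It does not increase when variables are replaced by constants or literals. Throughout, $\Delta\ge2$ is an integer.

**Fact 1** ([20, 23]; see also [24, Fact 2.4]).

1. *If $\mathrm{pdeg}(f)\le\Delta$ and $L\ge1$ is an integer, then $f$ has a random polynomial of degree at most $3\Delta L$ with error at most $e^{-L}$ at each point.*
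2. *An OR of $k$ functions of probabilistic degree at most $\Delta$ has probabilistic degree $O(\Delta\log 2k)$.*
3. *For fixed $d$, a circuit of depth $d$ and size $M\ge2$ has probabilistic degree $O((\log M)^{d-1})$.*

For the first part, apply the multilinear polynomial for majority to $2L+1$ independent copies. For the other two, approximate the top gate with error $1/20$ and everything below it with total error $1/20$.

For $E\subseteq\{0,1\}^m$, let $\mathrm{cl}_k(E)$ be the set of common zeros in $\{0,1\}^m$ of all polynomials of degree at most $k$ that vanish on $E$. Put $N_k=\sum_{j\le k}\binom mj$.

**Theorem 1** (Nie and Wang [18]; see [24, Theorem 3.6]). *For $0\le k\le m$, we have $|\mathrm{cl}_k(E)|/2^m\le|E|/N_k$.*

## 3 A Switching Lemma for Monotone Functions

### 3.1 Sensitive Inputs Are Rare

**Lemma 1.** *Let $F$ be monotone on $\{0,1\}^m$, and let $P$ be a polynomial of degree at most $\ell$ that agrees with $F$ outside $E$. If $s_F(u)\ge j>\ell$, then $u\in\mathrm{cl}_{j-\ell-1}(E)$.*

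*Proof.* We may assume $u\notin E$. Suppose that $F(u)=1$. In the other case, use $1-P$ in place of $P$.

Consider the subcube through $u$ spanned by $j$ sensitive coordinates. By monotonicity, $F$ is zero at every other point of this subcube. Let $Q$ have degree at most $j-\ell-1$ and vanish on $E$. Then $PQ$ vanishes at every point of the subcube except possibly $u$. A nonzero function supported at one point of a $j$-dimensional cube has degree $j$, whereas $\deg(PQ)<j$. Hence $Q(u)=P(u)Q(u)=0$. $\square$

Lemma 1 is useful when the sensitivity is close to half the number of variables. We reach that situation by identifying variables at random, a device familiar from the coin problem.

**Lemma 2.** *There is a constant $C$ such that the following holds. If $f$ is monotone, $\mathrm{pdeg}(f)\le\Delta$, $t\in[1/4,3/4]$ and $z\ge\log\Delta$, then*
$$\Pr_{x\sim\mathcal U_t}\big[s_f(x)\ge Cz\Delta^2\log\Delta\big]\le2^{-z}.$$

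*Proof.* Let $L=\lceil C_0z\rceil$ for a large constant $C_0$, and put
$$\ell=3\Delta L,\qquad m=1000\Delta^2L,\qquad K=\tfrac32m\ln(m/\ell)=O(z\Delta^2\log\Delta).$$

Choose a substitution $\pi$ independently for each $x_i$ as follows. With probability $1/2$, replace $x_i$ by a uniformly chosen variable among $u_1,\dots,u_m$. Otherwise replace it by a constant, which is 1 with probability $2t-1/2$. The resulting function $F_\pi(u)$ is monotone and has probabilistic degree at most $\Delta$.

Let $u$ be a uniform string of weight $m/2$, independent of $\pi$. The corresponding input $x$ of $f$ has distribution $\mathcal U_t$.

Condition on $u$ and $x$, and suppose that $s_f(x)\ge K$ and $f(x)=b$. The choices made by $\pi$ remain independent. A sensitive coordinate is sent to a given variable with $u_j=b$ with probability at least $\frac{1/(2m)}{3/4}=\frac2{3m}$. A variable that receives a sensitive coordinate is sensitive for $F_\pi$ at $u$. So among the $m/2$ variables with $u_j=b$, the expected number that are not sensitive is at most $(m/2)e^{-2K/(3m)}=\ell/2$. Markov's inequality gives
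$$\Pr[s_f(x)\ge K]\le2\Pr_{\pi,u}\big[s_{F_\pi}(u)\ge m/2-\ell\big].\tag{1}$$

Now fix $\pi$. By Fact 1, some polynomial of degree at most $\ell$ agrees with $F_\pi$ outside a set $E$ of size at most $e^{-L}2^m$. By Lemma 1, every $u$ counted on the right of (1) lies in $\mathrm{cl}_k(E)$, where $k=m/2-2\ell-1$.

The binary entropy satisfies $H(y)\ge4y(1-y)$, and $2\ell+1\le7\Delta L$. Therefore
$$N_k\ge\frac{2^{mH(k/m)}}{m+1}\ge\frac{2^{m-4(2\ell+1)^2/m}}{m+1}\ge\frac{2^me^{-L/4}}{m+1}.$$
The middle layer has at least $2^m/(m+1)$ points. Theorem 1 thus bounds (1) by $2(m+1)^2e^{-3L/4}$. Since $L\ge C_0\log\Delta$, this is at most $e^{-L/2}\le2^{-z}$ when $C_0$ is large. $\square$

### 3.2 The Switching Lemma

**Theorem 2.** *There is a constant $C$, depending only on $p$, such that the following holds. Let $f:\{0,1\}^n\to\{0,1\}$ be monotone with $\mathrm{pdeg}(f)\le\Delta$, and put $\lambda=C\Delta^2\log^4n$. For every $q\in[0,1]$ and every integer $s\ge1$, a $q$-random restriction $\rho$ satisfies*
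$$\Pr[\mathrm{DT}(f|_\rho)\ge s]\le(q\lambda)^s.$$

*Proof.* We may assume $q\lambda<1$, and hence $q\le1/2$.

**The canonical tree.** Order the subsets $T$ of $[n]$ by the value of $\sum_{i\in T}2^i$. The canonical tree of a constant function is a leaf. The canonical tree of a nonconstant monotone function queries all variables in its first satisfying set, and then continues recursively on the remaining variables.

A *transcript* is a sequence $\tau=(S_1,A_1,\dots,S_l,A_l)$ in which the $S_j\subseteq[n]$ are disjoint and nonempty and $A_j\subseteq S_j$. Write $S=\bigcup_jS_j$, and call $k=|S|$ the size of $\tau$. We say that $\tau$ *occurs* for a restriction if some path in the canonical tree of the restricted function begins by querying $S_1,\dots,S_l$, with $A_j$ the part of $S_j$ answered 1.

For a fixed restriction, at most $2^k$ transcripts of size $k$ occur, since they lead to distinct nodes of depth $k$. In all there are at most $(4n)^k\le n^{3k}$ transcripts of size $k$. Indeed, it suffices to list the variables, their answers, and the ends of the blocks.

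**When a transcript occurs.** Let the restriction set the variables in $X$ to 1, leave those in $W$ free, and set the rest to 0. Put
$$B_j=A_1\cup\dots\cup A_{j-1},\qquad W_j=W\setminus(S_1\cup\dots\cup S_{j-1}).$$
Suppose $S\subseteq W$. For $i\in S_j$, the set
$$V_{j,i}=\{i'\in S_j:i'>i\}\cup\{i'\in W_j:i'<i\}$$
precedes $S_j$. Every subset of $W_j$ that precedes $S_j$ is contained in some $V_{j,i}$: take $i$ to be the largest index at which it differs from $S_j$. By monotonicity, $\tau$ occurs exactly when $S\subseteq W$ and
$$f(X\cup B_j\cup S_j)=1,\qquad f(X\cup B_j\cup V_{j,i})=0\qquad\text{for all $j$ and all }i\in S_j.$$

When $S\subseteq W$, the intersection $V_{j,i}\cap S$ equals
$$T_{j,i}=\{i'\in S_j:i'>i\}\cup\{i'\in S_j\cup\dots\cup S_l:i'<i\},$$
which depends only on $\tau$. Define two monotone functions of $Y\subseteq[n]\setminus S$:
$$\Phi_\tau(Y)=\bigwedge_jf(Y\cup B_j\cup S_j),\qquad\Psi_\tau(Y)=\bigvee_j\bigvee_{i\in S_j}f(Y\cup B_j\cup T_{j,i}).$$
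Since $T_{j,i}\subseteq V_{j,i}\subseteq T_{j,i}\cup(W\setminus S)$, we obtain a necessary condition and a sufficient condition:
$$\tau\text{ occurs}\ \Longrightarrow\ S\subseteq W,\ \ \Phi_\tau(X)=1,\ \ \Psi_\tau(X)=0;\tag{2}$$
$$S\subseteq W,\ \ \Phi_\tau(X)=1,\ \ \Psi_\tau\big(X\cup(W\setminus S)\big)=0\ \Longrightarrow\ \tau\text{ occurs}.\tag{3}$$

The function $\Psi_\tau$ is an OR of $k\le n$ restrictions of $f$. Its probabilistic degree is therefore at most $\min\{n,O(\Delta\log n)\}$. Apply Lemma 2 with $z=5k\log n$. We obtain a number $\Lambda=O(\Delta^2\log^4n)$, at least 1 and independent of $\tau$, such that
$$\Pr_{Y\sim\mathcal U_t}[s_{\Psi_\tau}(Y)>k\Lambda]\le n^{-5k}\qquad\text{for }t\in[1/4,3/4].\tag{4}$$

**Freeing more variables.** Let $\theta_1,\dots,\theta_n$ be independent and uniform on $[0,1]$, and put $a=(1-q)/2$. Let $\rho_b$ set $x_i=1$ if $\theta_i\le a$, leave $x_i$ free if $a<\theta_i\le a+b$, and set $x_i=0$ otherwise. Then $\rho_q$ is a $q$-random restriction. We compare it with $\rho_Q$, where $Q=1/(8\Lambda)$.

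Fix $\tau$ of size $k$. Let $Y_t=\{i\notin S:\theta_i\le t\}$, and for $t\ge a$ put
$$h_\tau(t)=\Pr[\Phi_\tau(Y_a)=1\text{ and }\Psi_\tau(Y_t)=0].$$
The sets $Y_t$ are independent of $(\theta_i)_{i\in S}$. So (2) and (3) give
$$\Pr[\tau\text{ occurs for }\rho_q]\le q^kh_\tau(a),\qquad\Pr[\tau\text{ occurs for }\rho_Q]\ge Q^kh_\tau(a+Q).\tag{5}$$

The function $h_\tau$ is a polynomial in $t$. Given the process up to time $t$, each absent coordinate joins $Y_t$ at rate $1/(1-t)$. Its arrival switches $\Psi_\tau$ from 0 to 1 exactly when it is sensitive. For $t\in[a,a+Q]\subseteq[1/4,3/4]$, inequality (4) therefore yields
$$-h_\tau'(t)=\frac{\mathbf E\big[\mathbf 1\{\Phi_\tau(Y_a)=1,\ \Psi_\tau(Y_t)=0\}\,s_{\Psi_\tau}(Y_t)\big]}{1-t}\le4k\Lambda\,h_\tau(t)+4n^{1-5k}.$$
Multiply by $e^{4k\Lambda(t-a)}$ and integrate. Since $4k\Lambda Q=k/2$ and $4Q\le1$, we get
$$h_\tau(a)\le2^k\big(h_\tau(a+Q)+n^{-4k}\big).\tag{6}$$

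**Summing over transcripts.** At most $2^k$ transcripts of size $k$ occur for $\rho_Q$. The second inequality in (5) thus gives
$$\sum_{\tau\text{ of size }k}h_\tau(a+Q)\le(2/Q)^k=(16\Lambda)^k.$$
By (6) and the first inequality in (5), the probability that some transcript of size $k$ occurs for $\rho_q$ is at most
$$(2q)^k\big((16\Lambda)^k+1\big)\le(64q\Lambda)^k.$$

If $\mathrm{DT}(f|_{\rho_q})\ge s$, then a transcript of some size $k\ge s$ occurs. Choose $C$ so that $\lambda\ge128\Lambda$. The probability in question is then at most $\sum_{k\ge s}(q\lambda/2)^k\le(q\lambda)^s$. $\square$

The factor $\Delta^2$ is needed. For odd $n$, the majority function has probabilistic degree $O(\sqrt n)$ [3]. Suppose that it is $\lambda$-critical with $1\le\lambda\le n/100$, and take $q=1/(2\lambda)$. With probability $\Omega(1/\sqrt n)$, at least $qn/2$ variables are free and the numbers of fixed zeros and ones differ by at most one. The restricted function is then a nonconstant threshold function, whose decision tree depth equals its number of variables. Hence $2^{-qn/2}=\Omega(1/\sqrt n)$, which forces $\lambda=\Omega(n/\log n)$.

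As usual, a bound on criticality gives a bound on decision tree size [21].

**Corollary 1.** *With $f$ and $\lambda$ as in Theorem 2, $f$ has a decision tree with $O(2^{n-\Omega(n/\lambda)})$ leaves, and a monotone DNF with at most that many terms.*

*Proof.* Take $q=1/(8\lambda)$, and let $W$ be the set of free variables. Query every variable outside $W$, and then use a tree of minimum depth. By Cauchy–Schwarz, the expected number of leaves is at most
$$2^n\,\mathbf E\big[2^{-|W|}2^{\mathrm{DT}(f|_\rho)}\big]\le2^n(1-3q/4)^{n/2}\Big(\sum_{s\ge0}4^s8^{-s}\Big)^{1/2}.$$
For the DNF, take one term for each accepting leaf, consisting of the variables answered 1 on its path. $\square$

## 4 Product Distributions

Throughout this section $f$ is monotone, $\mathrm{pdeg}(f)\le\Delta$, $\lambda$ is as in Theorem 2, and $\mathcal D$ is an arbitrary product distribution.

Let $\rho_{q,\mathcal D}$ independently leave each variable free with probability $q$, and otherwise draw it from its marginal under $\mathcal D$. The following is the analogue of [22, Lemma 4].

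**Corollary 2.** *For $\rho\sim\rho_{q,\mathcal D}$ and every integer $s\ge1$, we have $\Pr[\mathrm{DT}(f|_\rho)\ge s]\le(\beta q\lambda/2)^s$.*

*Proof.* We may assume $q\le2/\beta$. First leave $x_i$ free with probability $2/\beta$, set it to 1 with probability $(1-q)\mu_i-(1/\beta-q/2)$, and set it to 0 with probability $(1-q)(1-\mu_i)-(1/\beta-q/2)$. These numbers sum to 1, and they are nonnegative since $\beta\ge2$. Then apply a $(\beta q/2)$-random restriction. The composition has distribution $\rho_{q,\mathcal D}$, and Theorem 2 applies to the second stage. $\square$

### 4.1 Some $\phi$ Basis Fourier Lemmas

The Fourier bounds do not depend on $\beta$. To prove them we use the reduction to the uniform distribution of Blais et al. [4]; see also [11].

Draw $y^0,y^1$ independently from $\mathcal D$, and define
$$g(u)=f(y_1^{u_1},\dots,y_n^{u_n}).$$
Then $\mathrm{pdeg}(g)\le\Delta$, and $g$ becomes monotone after some of its inputs are negated. We have $\phi_{\{i\}}(y^{u_i})=\alpha_i+(2u_i-1)\gamma_i$, where $\alpha_i$ and $\gamma_i$ are half the sum and half the difference of $\phi_{\{i\}}(y^1)$ and $\phi_{\{i\}}(y^0)$. The random variables $1,\alpha_i,\gamma_i$ are orthogonal, and $\mathbf E\alpha_i^2=\mathbf E\gamma_i^2=1/2$. Expanding $f$ gives
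$$\mathbf E\,\hat g(B)^2=\sum_{A\supseteq B}2^{-|A|}\tilde f(A)^2.\tag{7}$$

**Lemma 3.** *For every $c\ge0$, we have $\sum_{|A|>c}\tilde f(A)^2\le4\cdot2^{-c/(4\lambda)}$.*

*Proof.* Put $q=1/(2\lambda)$ and $s=\lfloor c/(4\lambda)\rfloor$. We may assume $s\ge1$. As in [17], the expected Fourier weight of $g|_\rho$ at levels $s$ and above is
$$\sum_B\hat g(B)^2\Pr[\mathrm{Bin}(|B|,q)\ge s].$$
The weight is always at most 1, and it is zero when $\mathrm{DT}(g|_\rho)<s$. Negating inputs does not affect Theorem 2, so the sum is at most $2^{-s}$. Averaging with (7) gives
$$\sum_A\tilde f(A)^2\Pr[\mathrm{Bin}(|A|,q/2)\ge s]\le2^{-s}.$$
If $|A|>c$, the binomial has mean at least the integer $s$, so the probability is at least $1/2$. $\square$

For constant error the next bound is better. It is essentially the known bound for the coin problem [16, 24]. We prove the form we need by Smolensky's dimension count [23].

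**Lemma 4.** *We have $\sum_{|A|>c}\tilde f(A)^2\le\epsilon$ for some integer $c=O(\Delta\epsilon^{-1}\log(1/\epsilon))$.*

*Proof.* Let $c,L\ge1$ be integers, and put $\eta=1/c$. Take $g$ as above, with inputs negated to make it monotone. Let
$$\gamma=\mathbf E_{\mathcal U_{(1+\eta)/2}}[g]-\mathbf E_{\mathcal U_{(1-\eta)/2}}[g].$$
We claim that $\gamma=O(\Delta L/c+e^{-L})$.

Put $m=4c^2$ and $k=m/2-\sqrt m=m(1-\eta)/2$. Independently replace each variable of $g$ by a uniformly chosen one of $m$ new variables, obtaining a function $F$. Define
$$\mathcal A=\{w:|w|\le k,\ F(w)=0\},\qquad\mathcal B=\{w:|w|\ge m-k,\ F(w)=1\}.$$
For fixed $w$, the mean of $F(w)$ is the mean of $g$ under $\mathcal U_{|w|/m}$, which is nondecreasing in $|w|$. So for some substitution, $|\mathcal A|+|\mathcal B|\ge(1+\gamma)N_k$. Fix such a substitution.

Consider the functions $(1-F)U+FV$ over $\mathbb F_p$, where $U$ is in the span of the products $\prod_{i\in w}x_i$ for $w\in\mathcal A$, and $V$ is in the span of the products $\prod_{i\notin w}(1-x_i)$ for $w\in\mathcal B$. These functions form a space of dimension $|\mathcal A|+|\mathcal B|$. To see this, evaluate at a minimal $w$ with a nonzero coefficient in $U$, or at a maximal $w$ with a nonzero coefficient in $V$.

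Choose $P$ of degree at most $3\Delta L$ that agrees with $F$ outside a set $E$ of size at most $e^{-L}2^m$. Outside $E$, each of our functions equals $(1-P)U+PV$. Hence
$$(1+\gamma)N_k\le N_{k+3\Delta L}+|E|\le N_k+\frac{3\Delta L\,2^m}{\sqrt m}+e^{-L}2^m.$$
Since $N_k=\Omega(2^m)$, the claim follows.

Now let $u$ be uniform, and obtain $v$ by flipping each bit independently with probability $\eta$. Monotonicity gives
$$2\sum_B\hat g(B)^2\big(1-(1-2\eta)^{|B|}\big)=\Pr[g(u)\ne g(v)]\le\mathbf E[g(u\vee v)-g(u\wedge v)]=\gamma.$$
By (7), the mean of the left side is $2\sum_A\tilde f(A)^2(1-(1-\eta)^{|A|})$, which is at least $\sum_{|A|>c}\tilde f(A)^2$. Take $L=\Theta(\log(1/\epsilon))$ and $c=\Theta(\Delta L/\epsilon)$ with large enough constants. $\square$

## 5 Learning under Product Distributions

From now on $d$ is fixed and $\mathcal D$ is constant-bounded. Implied constants may depend on $d$ and on the bound for $\beta$.

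### 5.1 Identifying Relevant Variables

A wide AND or OR gate is nearly constant and can be discarded. A wide modular gate cannot. We show that the low Fourier levels nevertheless involve few variables.

**Lemma 5.** *Let $f$ be computed by a circuit of size $M$, and let $c\ge1$. There is a set $R$ of $O(cM(M+\log(1/\epsilon)))$ variables such that*
$$\sum_{|A|\le c,\ A\not\subseteq R}\tilde f(A)^2\le\epsilon.$$

*Proof.* Suppose that an AND or OR gate directly reads literals of more than $\beta\ln(4M/\epsilon)$ distinct variables. These literals force its value except with probability at most $\epsilon/(4M)$. Replace all such gates by the forced constants, obtaining a function $g$ with $\Pr[f\ne g]\le\epsilon/4$.

Let $R$ initially consist of the variables read directly by the remaining AND and OR gates. Then $g(x)$ is determined by $x_R$ and by the values $\langle v,x\rangle$ for $v$ in a subspace $V\subseteq\mathbb F_p^n$ of dimension at most $M$.

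Let $V_R$ be the projection of $V$ to the coordinates outside $R$, and let $w$ be a parameter. While $V_R$ contains a nonzero vector of weight less than $w$, add its support to $R$. Each step lowers $\dim V_R$, so at most $Mw$ variables are added.

Put $h=g-\mathbf E[g\mid x_R]$. Draw $x\sim\mathcal D$, and obtain $x'$ by independently resampling each coordinate outside $R$ with probability $\eta=1/(2c)$. Then
$$\mathbf E[h(x)h(x')]=\sum_{A\not\subseteq R}(1-\eta)^{|A\setminus R|}\tilde g(A)^2\ge\frac12\sum_{|A|\le c,\ A\not\subseteq R}\tilde g(A)^2.\tag{8}$$

Fix $x_R$, and let $\omega$ be a primitive complex $p$th root of unity. Expanding in additive characters gives $g=\sum_{v\in V_R}a_v\omega^{\langle v,x\rangle}$ with $|a_v|\le1$. Given $x$, each coordinate outside $R$ changes with some probability $\kappa\in[\eta/\beta,1/2]$. For $j\not\equiv0\pmod p$,
$$|1-\kappa+\kappa\omega^j|^2\le1-8\kappa/p^2.$$
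Every nonzero $v\in V_R$ has weight at least $w$, so
$$\big|\mathbf E[\omega^{\langle v,x'\rangle}\mid x]\big|\le\zeta:=e^{-4\eta w/(\beta p^2)}.$$
Thus $\mathbf E[g(x')\mid x]$ is within $p^M\zeta$ of $a_0$, and so is its average $\mathbf E[g\mid x_R]$. Since $|h|\le1$, the left side of (8) is at most $2p^M\zeta$.

This is at most $\epsilon/8$ for a suitable $w=O(c(M+\log(1/\epsilon)))$. The last sum in (8) is then at most $\epsilon/4$. The lemma follows from Parseval's identity and the inequality $\tilde f(A)^2\le2\tilde g(A)^2+2(\tilde f(A)-\tilde g(A))^2$. $\square$

Lemma 5 also lets us remove the dependence on $n$ from Lemma 3.

**Lemma 6.** *There are integers $r=\mathrm{poly}(M/\epsilon)$ and*
$$c=O\Big(\min\Big\{(\log M)^{d-1}\,\frac{\log(1/\epsilon)}{\epsilon},\ \ \Big(\log\frac M\epsilon\Big)^{2d+3}\Big\}\Big)\tag{9}$$
*such that every $f\in\mathcal C_{d,M}$ has a set $R$ of at most $r$ variables with*
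$$\sum_{A\not\subseteq R}\tilde f(A)^2\le\epsilon\qquad\text{and}\qquad\sum_{|A|>c}\tilde f(A)^2\le\epsilon.$$

*Proof.* Put $\epsilon'=\epsilon/10$, and take $\Delta=O((\log M)^{d-1})$ from Fact 1. Lemma 4 with error $\epsilon'$ gives the first bound in (9). Apply Lemma 5 at this degree with error $\epsilon'$. We obtain a set $R$ of size at most $r=\mathrm{poly}(M/\epsilon)$ with $\sum_{A\not\subseteq R}\tilde f(A)^2\le2\epsilon'$.

Resampling all coordinates outside $R$ changes $f$ with probability $2\sum_{A\not\subseteq R}\tilde f(A)^2\le4\epsilon'$. So some fixing of those coordinates gives a function $f_0$ with $\Pr[f\ne f_0]\le4\epsilon'$. It is monotone, has probabilistic degree at most $\Delta$, and has at most $r$ variables.

By Lemma 3, the weight of $f_0$ above level $O(\Delta^2\log^4r\,\log(1/\epsilon))$ is at most $\epsilon'$. The weight of $f$ above that level is therefore at most $2\cdot4\epsilon'+2\epsilon'=\epsilon$. This gives the second bound in (9). $\square$

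To find the important variables we use the following result, rescaled to $\{0,1\}$-valued functions. It builds on Bshouty and Tamon [6].

**Lemma 7** (Servedio [22, Lemma 8]). *Given random examples of a monotone $f$ and a threshold $\nu>0$, one can compute a set $S_f$ in time $\mathrm{poly}(n,\beta,1/\nu,\log(1/\delta))$ such that the following holds with probability at least $1-\delta$. The quantity $\sum_{A\ni i}\tilde f(A)^2$ is at least $\nu/2$ for every $i\in S_f$, and at most $\nu$ for every $i\notin S_f$.*

Let $I_i$ be the probability that coordinate $i$ is sensitive. For monotone $f$ we have $\tilde f(\{i\})=\sigma_iI_i\ge\sigma_i^2I_i=\sum_{A\ni i}\tilde f(A)^2$. Parseval's identity therefore gives $|S_f|\le4/\nu^2$ whenever the procedure succeeds.

### 5.2 The Learning Algorithm

Let $\epsilon_0=\epsilon/32$, and take $r$ and $c$ from Lemma 6 for error $\epsilon_0$.

- Compute $S_f$ using Lemma 7, with $\nu=\epsilon_0/r$ and failure probability $\delta/2$. Stop if $|S_f|>4/\nu^2$.
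- Draw a fresh sample. Define $\phi'_A$ in the same way as $\phi_A$, using the empirical means.
- For each $A\subseteq S_f$ with $|A|\le c$, let $\alpha_A$ be the empirical mean of $f\phi'_A$.
- Output $g=\sum_A\alpha_A\phi'_A$, rounded at $1/2$.

### 5.3 Learning Monotone Functions with Small Circuits

Suppose that the first step succeeds. Let $f^*$ be the part of the Fourier expansion of $f$ on the sets $A\subseteq S_f$ with $|A|\le c$. Every omitted set has more than $c$ elements, or is not contained in $R$, or meets $R\setminus S_f$. Lemmas 6 and 7 give
$$\mathbf E[(f-f^*)^2]\le\epsilon_0+\epsilon_0+r\nu=3\epsilon_0.$$

It remains to bound the sampling error. There are at most $N=(|S_f|+1)^c=(M/\epsilon)^{O(c)}$ retained sets. Suppose that the empirical means of the $x_i$ for $i\in S_f$, and of the retained products $f\phi_A$, are all accurate to within $\xi\le1/(2\beta)$.

For $\mu\in[1/(2\beta),1-1/(2\beta)]$, both $(x_i-\mu)/\sqrt{\mu(1-\mu)}$ and its derivative in $\mu$ are bounded by $\beta^{O(1)}$. Hence $|\phi'_A-\phi_A|\le\beta^{O(c)}\xi$ pointwise, and $|\alpha_A-\tilde f(A)|\le\beta^{O(c)}\xi$. It follows that $|g-f^*|\le N\beta^{O(c)}\xi$ pointwise.

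Choose $\xi=(M/\epsilon)^{-O(c)}$ so that this is at most $\sqrt{\epsilon_0}$. By Hoeffding's inequality and a union bound, $(M/\epsilon)^{O(c)}\log(2/\delta)$ examples give the required accuracy with probability at least $1-\delta/2$. Then $\mathbf E[(f-g)^2]\le8\epsilon_0$, and the rounded hypothesis has error at most $\epsilon$. This proves the following theorem.

**Theorem 3.** *Fix a prime $p$ and a depth $d$. Under any constant-bounded product distribution, the class $\mathcal C_{d,M}$ can be learned from random examples in time polynomial in $n$, $(M/\epsilon)^c$ and $\log(1/\delta)$, where $c$ is given by (9).*

The two bounds in (9) give the following corollaries.

**Corollary 3.** *Fix a prime $p$, a depth $d$ and an error $\epsilon$. Under any constant-bounded product distribution, monotone functions computed by depth $d$ circuits with $2^{O((\log n)^{1/d})}$ AND, OR and $\mathrm{MOD}_p$ gates can be learned from random examples in time $\mathrm{poly}(n,\log(1/\delta))$.*

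**Corollary 4.** *Fix a prime $p$ and a depth $d$. Under any constant-bounded product distribution, monotone functions computed by polynomial size depth $d$ circuits with AND, OR and $\mathrm{MOD}_p$ gates can be learned from random examples to error $1/\mathrm{poly}(n)$ in time $2^{O((\log n)^{2d+4})}\,\mathrm{poly}(\log(1/\delta))$.*

## 6 Open Questions

We do not know whether the factor $\log^4n$ in Theorem 2 can be removed. Lemma 2 has no dependence on $n$, which suggests that monotone functions may be $\tilde O(\Delta^2)$-critical.

We also do not know whether every monotone function in $AC^0[p]$ can be approximated under the uniform distribution by constant-depth circuits of quasipolynomial size without modular gates.

Finally, our arguments require a single prime modulus. A polylogarithmic criticality bound for monotone functions in $AC^0[6]$ would show that majority is not in that class.
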